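# Undecidability of Equivalence for Continuous Causal Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

*Exact equivalence of positive piecewise polynomial models, and equivalence of unrestricted models up to closure*

## 1 Introduction

This paper asks whether an algorithm can tell when two causal structures with latent variables generate the same distributions over a set **O** of observed variables. For continuous observed variables we show that none can, in either of the two senses defined below.

Spirtes and Verma (1992) gave a polynomial algorithm that decides whether two directed acyclic graphs entail the same conditional independence relations over **O**. Later criteria and algorithms include those of Ali, Richardson and Spirtes (2009) and Hu and Evans (2020). Without latent variables, this also decides whether the graphs generate the same distributions. With latent variables it does not, as Spirtes and Verma point out, because a marginal distribution may obey further constraints. The limits of causal inference from the whole observed distribution are therefore set by a finer relation. We consider two versions of it.

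**Strong Equivalence:** Call a model *regular* if every variable has a conditional density given its parents that is piecewise polynomial and bounded away from zero. There is no bound on the degree or the number of pieces. Two graphs are strongly equivalent over **O** if their regular models have exactly the same set of marginals over **O**.

**Equivalence in the Limit:** Allow arbitrary mechanisms and arbitrary latent variables. Two graphs are equivalent in the limit over **O** if the same densities over **O** can be approximated in total variation by the marginals of each.

The first is the strong Markov equivalence over **O** of Spirtes and Verma, for one dense class of distributions. It implies the second. When the second holds, a test that is valid for the densities of one graph has no power beyond its level against those of the other, at any sample size.

We prove that both relations are undecidable (Theorem 4). This is so even for graphs that differ in one edge and have the same inducing path graph, so that the algorithm of Spirtes and Verma declares them equivalent. Hence neither relation has a computable complete invariant such as their partially oriented inducing path graph. Equivalence in the limit is also undecidable for graphs in which each latent variable has exactly two children (Theorem 5).

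The characterization of graphs with the same marginal model was left open by Evans (2016). Evans (2023) treated equivalence to a graph without latent variables, for discrete data. Ansanelli, Wolfe and Spekkens (2025) classified the discrete models on three ordered observed variables, and partly classified those on four. For fixed finite ranges the problem is decidable by quantifier elimination (Geiger and Meek 1999; Rosset, Gisin and Wolfe 2018). Dai, Albrecht, Spirtes and Zhang (2026) characterized equivalence for linear non-Gaussian models. Our theorems do not settle the discrete problem over all finite ranges at once, or exact equality of the sets of all generated densities.

The closest undecidability results concern implication among conditional independence statements (Li 2023; Kühne and Yashfe 2022) and the statements implied by two graphs together (Li 2024). Those reductions need a single distribution that satisfies a list of constraints. We must also show that one graph reproduces *every* regular marginal of another.

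Our strategy is as follows. The fine digits of a continuous variable can carry a message that looks like noise. A set of childless variables with no common latent parent may be able to manufacture one out of such messages. We make their ability to do so depend on a word problem. In one case it cannot be done even approximately. In the other it can be done, and all the resulting errors can be cancelled exactly.

Several ingredients come from earlier work. That a continuous variable can hide information underlies a conjecture of Pearl (1995), proved by Gunsilius (2021). Evans (2021) used one-time pads to decide when two variables can be equal and independent of all others, and asked about larger sets. Encoding a word problem in two commuting free groups is due to Mihailova (1958), and our use of it resembles Cleve, Liu and Slofstra (2017). Masked group products appear in Kilian (1988). The perturbation in Lemma 11 is of the kind used by Evans (2018).

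## 2. Preliminary Definitions

Graphs are finite, directed and acyclic. Observed variables take values in $[0,1)$, and latent variables in any standard Borel space. Distances between distributions are total variation distances.

A **model** of $G$ makes each vertex a measurable function of its parents and its own independent noise. $\mathcal M(G)$ is the set of marginals over **O** of models of $G$. $\mathcal C(G)$ is the set of distributions that have a Lebesgue density and are limits of members of $\mathcal M(G)$.

A function on a unit cube is **piecewise polynomial** if, for some integer $k$, it is a polynomial on each cell of the grid of side $1/k$. A model is **regular** if all its variables take values in $[0,1)$ and each conditional density, as a function of the vertex and its parents, is piecewise polynomial and bounded below by a positive constant. $\mathcal R(G)$ is the set of marginals of regular models. Thus $G$ and $H$ are **strongly equivalent** if $\mathcal R(G)=\mathcal R(H)$, and **equivalent in the limit** if $\mathcal C(G)=\mathcal C(H)$.

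An **instance** consists of finitely many relations $u_i=v_i$, $1\le i\le m$, and one further equation $w=w'$, all between nonempty words. It is **derivable** if $w=w'$ follows from the relations in all semigroups. It is **refutable** if some assignment in a finite semigroup satisfies the relations and has $w\ne w'$. The following is due to Gurevich (1966); see also Gurevich and Lewis (1984).

**Theorem 1:** No decidable set contains every derivable instance and no refutable instance.

An **inducing path** between two observed variables is a path on which every other observed vertex is a collider, and every collider is an ancestor of an endpoint. The **inducing path graph** records which pairs are joined by such paths, and with which arrowheads. The following is a consequence of Theorem 2 of Spirtes and Verma (1992).

**Theorem 2:** Graphs with the same inducing path graph over **O** have the same d-separation relations over **O**.

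**Lemma 1:** $\mathcal C(G)$ is the closure of $\mathcal R(G)$. The approximating models can be taken to be faithful, with piecewise constant conditional densities.

**Proof.** A limit of distributions with densities has a density, which gives one inclusion. Let $P\in\mathcal C(G)$, and take a model whose marginal is within $\varepsilon$ of $P$. We may assume that its latent variables lie in $[0,1)$. Choose $k\geq1$ so that averaging $P$ over the cells of any dyadic grid with at least $k$ binary digits per coordinate moves it by at most $\varepsilon$.

Treat children before parents. At a vertex $V$, retain at least $k$ digits, and at least as many as its children require. These digits are a finite-valued measurable function of the parents and noise of $V$. Outside an event of arbitrarily small probability, they equal a function of the noise and finitely many digits of the parents. This gives a finite-valued model that agrees with the retained digits with probability at least $1-\varepsilon$.

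Positive faithful probability tables are dense (Meek 1995), so we can pass to such tables at a further cost of $\varepsilon$. Finally, spread each variable uniformly and independently over its cell. This changes no conditional independence relation, and the marginal is within $4\varepsilon$ of $P$. Q.E.D.

Throughout, $\mathbb F=\{0,1,\zeta,\zeta^2\}$ is the field with four elements, so $1+\zeta+\zeta^2=0$. The trace $\operatorname{Tr}z=z+z^2$ is additive. It equals $0$ at $0,1$ and equals $1$ at $\zeta,\zeta^2$.

## 3. The Reduction Algorithm (Input: an instance; Output: $H$, $G$, **O**)

A.) Convert the instance into noncommutative polynomials $\rho_0,\dots,\rho_m$ over $\mathbb F$.

B.) Convert the polynomials into a finite list of linear constraints.

C.) Build the graph $H$ from the constraints.

D.) Obtain $G$ by adding one edge to $H$.

### 3.1 Step A

Let $\Sigma$ contain two symbols $b',b''$ for each generator $b$ of the instance, and two further symbols $\alpha,\beta$. For a word $u$, let $u^*$ be the polynomial obtained by substituting $b'+b''$ for each $b$. Put

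$$\rho_i=u_i^*+v_i^*\quad(1\le i\le m),\qquad \rho_0=(\alpha+1)(w^*+w'^*)(\beta+1).$$

**Lemma 2:** If the instance is derivable, then $\rho_0$ lies in the two-sided ideal generated by $\rho_1,\dots,\rho_m$. If it is refutable, then there are a finite group $\Omega$ of matrices over $\mathbb F$, a substitution $\Pi:\Sigma\to\Omega$, and a linear functional $\chi$ on matrices, such that $\Pi(\rho_i)=0$ for $i\ge1$ and

$$\chi\big(g\,\Pi(\rho_0)\,h^{-1}\big)=1\quad\text{for all } g,h\in\Omega.$$

**Proof.** Each application of a relation to a word $u$ changes $u^*$ by a member of the ideal. This proves the first claim.

For the second, adjoin an identity to the finite semigroup and take its regular representation $M$ over $\mathbb F$. Then $M(w)\neq M(w')$. Every square matrix over $\mathbb F$ is a sum of two invertible ones: reduce it to a diagonal matrix of zeros and ones, and use $1=\zeta+\zeta^2$ and $0=1+1$. Write $M(b)=M'(b)+M''(b)$ in this way.

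Let $\Omega$ be the group of invertible block upper triangular matrices with diagonal blocks $(1,*,1)$, where the middle block has the size of $M$. Put $\Pi(b')=\operatorname{diag}(1,M'(b),1)$, and likewise for $b''$. Then $\Pi(u^*)=\operatorname{diag}(0,M(u),0)$ for nonempty $u$, so $\Pi(\rho_i)=0$ for $i\ge1$.

Choose a row $p$ and a column $q$ with $p(M(w)+M(w'))q=1$. Let $\Pi(\alpha)$ be the identity with $p$ placed in block $(1,2)$, and $\Pi(\beta)$ the identity with $q$ placed in block $(2,3)$. The only nonzero entry of $\Pi(\rho_0)$ is then a $1$ in the top right corner. This matrix is unchanged by multiplication on either side by members of $\Omega$. Let $\chi$ be the top right entry. Q.E.D.

### 3.2 Step B

We make two disjoint copies, numbered $k=1,2$, of the following construction.

There are seven ordered lists of **letters**, called **chains**. The left chain has a letter $s$ for each $s\in\Sigma$. The right chain has a letter $\bar s$ for each $s\in\Sigma$. Five short chains have one letter each, $t_1,\dots,t_5$. A **label** is a set of letters with at most one from each chain.

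Let $d$ be the greatest length of a word occurring in $\rho_0,\dots,\rho_m$. Introduce symbols $f_v,y_v$ for each word $v$ over $\Sigma$ of length at most $d$, including the empty word $1$. A **form** is an $\mathbb F$-linear combination of symbols. Define $f_p,y_p$ for polynomials $p$ by linearity, and put

$$E(p,q)=\zeta^2f_p+y_p+\zeta f_q+y_q .$$

A **constraint** is a pair consisting of a form and a label. The constraints are:

(i) for each $v$ and each $I\subseteq\{t_1,\dots,t_5\}$, the pair $(f_v,I)$, $(y_v,I)$ or $(f_v+y_v,I)$, according as $|I|$ is $0$, $1$ or $2$ modulo $3$;

(ii) $(E(v,sv),\{s\})$ for $s\in\Sigma$ and $|v|<d$;

(iii) $(E(1,1),\{s,\bar s\})$ for $s\in\Sigma$;

(iv) $(E(0,\rho_i),\emptyset)$ for $1\le i\le m$;

(v) $(z\lambda,c)$ for each $z\in\mathbb F$ and each $(\lambda,c)$ above.

Let $\Lambda$ be the finite vector space spanned by the symbols of both copies. Let $\kappa\in\Lambda$ be the sum of the two copies of $y_{\rho_0}$. Let $\Gamma$ be the direct product of the free groups on the fourteen chains. We identify a label with the product of its letters in $\Gamma$.

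A **solution** is a family of linear maps $x^i_\gamma:\Lambda\to\mathbb F$, for $i\in\{0,1\}$ and $\gamma\in\Gamma$, such that

$$x^1_\gamma(\lambda)=x^0_{\gamma c}(\lambda)\quad\text{for every constraint }(\lambda,c)\text{ and every }\gamma .$$

**Lemma 3:** If the instance is derivable, then every solution has $x^1_\gamma(\kappa)=x^0_\gamma(\kappa)$ for all $\gamma$.

**Proof.** It suffices to prove this for $y_{\rho_0}$ in one copy. Write $\lambda^i$ for the function $\gamma\mapsto x^i_\gamma(\lambda)$. The group $\Gamma$ acts on functions by $(c\phi)(\gamma)=\phi(\gamma c)$, and a constraint says that $\lambda^1=c\lambda^0$.

Let $\lambda$ be $f_v$ or $y_v$. By (i), $I\lambda^0$ is the same for all $I$ of sizes $0$ and $3$, or for all $I$ of sizes $1$ and $4$. Exchanging one member of $I$ shows that all the $t_j$ act alike on $\lambda^0$. Comparing the two sizes then shows that $t_1^3\lambda^0=\lambda^0$.

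So all the functions of this copy lie in the invariant subspace on which $t_1=\dots=t_5=t$ and $t^3=1$. This subspace is the direct sum of three eigenspaces of $t$, and the projections commute with $\Gamma$. We may therefore assume that $t$ is a scalar. If $t=1$, then $y_v^1=y_v^0$ for all $v$, and we are done.

Otherwise, (i) gives $f_v^0+ty_v^0=t^2(f_v^0+y_v^0)$. Hence $y_v^0=tf_v^0$ and $y_v^1=t^2f_v^0$, while $f_v^1=f_v^0$. On substituting, a constraint $(E(p,q),c)$ becomes

$$f_q^0=cf_p^0\ \text{ if } t=\zeta,\qquad f_q^0=c^{-1}f_p^0\ \text{ if } t=\zeta^2 .$$

Letting every letter act by its inverse is again an action of $\Gamma$, so it is enough to treat $t=\zeta$.

Put $\phi=f_1^0$, and let polynomials act through the left chain. By (ii), $f_p^0=p\phi$. By (iv), $\rho_i\phi=0$ for $i\ge1$. The polynomials that annihilate $\phi$ form a left ideal. They also form a right ideal, since (iii) gives $ps\phi=p\bar s^{-1}\phi=\bar s^{-1}p\phi$. By Lemma 2, $\rho_0\phi=0$. Hence $y^0_{\rho_0}=y^1_{\rho_0}=0$. Q.E.D.

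### 3.3 Steps C and D

The graph is assembled from **gates**. A gate $j$ has two observed variables $D_j,Y_j$, called **messages**, and two latent variables, the **pad** $R_j$ and the **register** $U_j$. Its edges are

$$R_j\to D_j\to Y_j\leftarrow U_j .$$

A vertex **reads $j$ directly** if $U_j$ is one of its parents. It **reads $j$ in code** if $Y_j$ and $R_j$ are among its parents. There is also a latent variable $A$, the **secret**.

There is one **control gate** $i$ for each letter. The vertex $D_i$ has $A$ as a parent, and reads directly the earlier gates of its own chain.

Each **value gate** $j$ has a form $\lambda_j$ and a label $c_j$. The vertex $D_j$ reads the control gates in $c_j$ in code, and all other control gates directly. The gate is **informed** if $A$ is also a parent of $D_j$. The value gates are:

(i) for each $\lambda\in\Lambda$, four informed gates with form $\lambda$ and empty label, called **plain** gates;

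(ii) for each control gate $i$, an informed gate $i^*$ with form $\kappa$ and label $\{i\}$;

(iii) for each constraint $(\lambda,c)$, an uninformed gate with form $\lambda$ and label $c$.

For each set $B$ of value gates with $\sum_{j\in B}\lambda_j=\kappa$ there is an observed **sink** $T_B$. It reads the gates in $B$ in code, and all other value gates directly. There is also a latent variable $L_B$ whose children are all the sinks except $T_B$.

This completes $H$. The set **O** consists of the messages and the sinks. No latent variable has a parent, and no sink has a child. There are at least four sinks, so any two of them have a common parent $L_B$.

Fix one sink $T_{B_0}$ and write $L=L_{B_0}$. The graph $G$ is $H$ with the edge $L\to T_{B_0}$ added. In $G$, then, $L$ is a parent of every sink.

**Lemma 4:** $G$ and $H$ have the same inducing path graph over **O**.

**Proof.** The new edge changes the descendants only of $L$, which is never a collider. A sink is observed and childless, so it can occur on an inducing path only as an endpoint. An inducing path through the new edge must therefore be $T_{B_0}\leftarrow L\to T_B$. But $H$ already contains $T_{B_0}\leftarrow L_{B'}\to T_B$ for any third sink $T_{B'}$. Q.E.D.

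For the same reason $G$ and $H$ have the same latent projection, and hence the same nested Markov constraints (Richardson, Evans, Robins and Shpitser 2023).

## Appendix: The Correctness of the Reduction Algorithm

### Derivable instances

Let $P^*$ be the following distribution. The messages are independent and uniform. An independent fair coin selects one half of $[0,1)$, and given the coin the sinks are independent and uniform on that half. The graph $G$ generates $P^*$, with the coin in $L$. Since $P^*$ has a density, $P^*\in\mathcal C(G)$.

Suppose that the instance is derivable and that a sequence of models of $H$ has marginals at distance $\varepsilon_n\to0$ from $P^*$. Lemmas 5 to 9 derive a contradiction. We usually suppress the index $n$.

Absorb the noise of $D_j$ into $R_j$, that of $Y_j$ into $U_j$, and that of each sink into one of its parents $L_B$. Every observed variable is now a function of the latent variables. In particular $Y_j=\varphi_j(D_j,U_j)$. Here $D_j$ is independent of $U_j$, because $U_j$ is not its ancestor. The pads and the $L_B$ together are called the **background**.

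Let $K_B$ be $1$ if $T_B<1/2$, and $-1$ otherwise. Put $K=K_{B_0}$. Then $\|K_B-K\|_2\to0$ for every $B$. A sequence of σ-fields $\mathcal A$ **nearly determines** $K$ if $\|K-\mathbb E[K\mid\mathcal A]\|_2\to0$.

**Lemma 5:** Suppose that $\mathcal A$ and $\mathcal B$ contain $\mathcal D$, are conditionally independent given $\mathcal D$, and each nearly determine $K$. Then $\mathcal D$ nearly determines $K$.

**Proof.** Conditional independence gives $\mathbb E[\mathbb E[K\mid\mathcal A]\mid\mathcal B]=\mathbb E[K\mid\mathcal D]$. Conditional expectation is a contraction, so the error for $\mathcal D$ is at most the sum of the other two errors. Q.E.D.

**Lemma 6:** We may assume that $\sum_n\varepsilon_n<\infty$, that $\varphi_j(d,U_j)$ is exactly uniform for every gate $j$ and every value $d$, and that each $U_j$ has an independent uniform coordinate which no vertex uses.

**Proof.** Let $\mu_d$ be the law of $\varphi_j(d,U_j)$. This is the conditional law of $Y_j$ given $D_j=d$. The pair $(D_j,Y_j)$ is within $\varepsilon_n$ of uniform, so the expected distance of $\mu_{D_j}$ from uniform is at most $2\varepsilon_n$.

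Append fresh noise to $U_j$. Use the standard maximal coupling, which is measurable in $d$, to replace $\varphi_j(d,U_j)$ by a uniform variable. Evaluated at the old $D_j$, the new function differs from the old with probability at most $2\varepsilon_n$. If this happens at no gate, then no observed variable changes. So the new marginals still converge to $P^*$. Now append the unused coordinates and pass to a subsequence. Q.E.D.

For a value gate $j$, the message $D_j$ is a function $D_j(a,r,u)$ of the secret $a$, the background $r$, and the vector $u$ of control registers.

**Lemma 7:** For each $n$ there are jointly distributed variables $a_0,a_1,r$ and $(u^\gamma)_{\gamma\in\Gamma}$ such that:

(i) for each $\gamma$, the variables $a_0,a_1,r,u^\gamma$ are independent, with the laws of the secret (twice), the background and the control registers;

(ii) almost surely, $D_j(a_1,r,u^\gamma)=D_j(a_0,r,u^{\gamma c_j})$ for every $\gamma$ and every uninformed value gate $j$.

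**Proof.** Condition on $a_0,a_1,r$. Consider one chain, let $\mu$ be the law of its registers, and let $i$ be one of its gates. The message $D_i$ does not depend on $U_i$. By Lemma 6, under either value of the secret, $Y_i$ is uniform and independent of the other registers of the chain.

Hence there is a pair $(u,u')$, each with law $\mu$, such that $u$ and $u'$ agree except at $i$, and $Y_i$ computed from $(a_1,r,u)$ equals $Y_i$ computed from $(a_0,r,u')$.

The Cayley graph of the free group on the chain is a tree. Place a sample from $\mu$ at the identity. Move outward, sampling from conditional distributions so that the two ends of each edge $(\gamma,\gamma i)$ are distributed as $(u,u')$. Every vertex of the tree then has law $\mu$.

Do this independently for the fourteen chains, and assemble $u^\gamma$ from the components of $\gamma$. This gives (i). An uninformed $D_j$ sees only pads, the $Y_i$ with $i\in c_j$, and the control registers outside $c_j$. A label has at most one letter from each chain, so all of these agree at the two arguments in (ii). Q.E.D.

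**Lemma 8:** The latent variables other than $A$ nearly determine $K$.

**Proof.** Call $p=(i,\gamma)\in\{0,1\}\times\Gamma$ a *point*, and let $p_0=(0,1)$ and $p_1=(1,1)$. Setting the secret, background and control registers to $(a_i,r,u^\gamma)$ fixes a value $D_j(p)$ for each value gate. It also turns $K_B$ into a function $K_B(p)$ of the value registers. We regard this as a unit vector in $\bigotimes_jL^2(U_j)$, where $j$ ranges over the value gates.

By Lemma 7(i), $\mathbb E\|K_B(p)-K_{B'}(p)\|^2\le4\varepsilon_n$. Put the constructions for all $n$ on one probability space. The $\varepsilon_n$ are summable and there are countably many points. So almost surely

$$\|K_B(p)-K_{B'}(p)\|\to0\quad\text{for all }B,B',p.\tag{1}$$

Fix an outcome at which (1) and Lemma 7(ii) hold.

By Lemma 6, the map $W_j(d):f\mapsto f(\varphi_j(d,U_j))$ is an isometry from $L^2[0,1)$ into $L^2(U_j)$. Its range has infinite codimension, because of the unused coordinate. Hence there is a unitary operator $V_j(p)$ on $L^2(U_j)$ with

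$$V_j(p)\,W_j(D_j(p_0))=W_j(D_j(p)).$$

Choose it to depend on $p$ only through $D_j(p)$, with $V_j(p_0)$ the identity. Operators for different gates act on different tensor factors, and so commute.

For a set $Z$ of value gates put $V_Z(p)=\prod_{j\in Z}V_j(p)$. Once the background is fixed, $K_B$ is a fixed function of the $Y_j$ with $j\in B$ and the value registers outside $B$. Therefore

$$K_B(p)=V_B(p)K_B(p_0).\tag{2}$$

From now on regard each operator as a sequence indexed by $n$. Put $\psi=K_{B_0}(p_0)$. The sequences $V$ of unitary operators with $\|V\psi-\psi\|\to0$ form a group $S$. By (1) and (2), $V_{B'}(p)^{-1}V_B(p)\in S$ for any two sinks.

Let $Z$ be a set of at most three value gates whose forms sum to zero. Some plain gate $j$ with form $\kappa$ lies outside $Z$, and both $\{j\}$ and $Z\cup\{j\}$ index sinks. Hence

$$V_Z(p)\in S\quad\text{for all }p.\tag{3}$$

Let $Q_j$ be the group generated by the $V_j(p)$ as $p$ varies, and let $Q$ be generated by all the $Q_j$. We claim that $S$ contains the commutator subgroup of $Q$. Given $j$, choose two other gates $j',j''$ with the same form. Let $g,h\in Q_j$. By (3), there are $g'\in Q_{j'}$ and $h''\in Q_{j''}$ with $gg'\in S$ and $hh''\in S$. The commutator of these two elements is the commutator of $g$ and $h$. Since different $Q_j$ commute, the claim follows.

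So $Q/(Q\cap S)$ is an abelian group, which we write additively. Let $e_j(p)$ be the class of $V_j(p)$. Apply (3) to pairs among three gates with the same form. This shows that $2e_j(p)=0$, and that $e_j(p)$ depends on $j$ only through $\lambda_j$. Write it as $e_p(\lambda_j)$. Apply (3) to three distinct gates with forms $\lambda,\lambda',\lambda+\lambda'$. This shows that $e_p$ is additive on $\Lambda$. By Lemma 7(ii),

$$e_{(1,\gamma)}(\lambda)=e_{(0,\gamma c)}(\lambda)\quad\text{for every constraint }(\lambda,c).$$

Suppose that $e_{p_1}(\kappa)\ne e_{p_0}(\kappa)$. The quotient is a vector space over the two-element field, so some linear functional separates these two elements. Its composition with $e_{(i,\gamma)}$ equals $\operatorname{Tr}\circ\,x^i_\gamma$ for a unique $\mathbb F$-linear map $x^i_\gamma$. The constraints are closed under scalar multiples, so these maps form a solution. This contradicts Lemma 3.

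Hence $e_{p_1}(\kappa)=e_{p_0}(\kappa)=0$. That is, $V_j(p_1)\in S$ for a gate $j$ with form $\kappa$. By (1) and (2), $\|K_{B_0}(p_1)-K_{B_0}(p_0)\|\to0$. This holds almost surely, and so in mean square by bounded convergence. By Lemma 7(i), that mean square is twice the expected conditional variance of $K$ given the latent variables other than $A$. Q.E.D.

**Lemma 9:** If the instance is derivable, then $P^*\notin\mathcal C(H)$.

**Proof.** Each background variable fails to be an ancestor of some sink. For $L_B$ take $T_B$. For $R_j$ take $T_{\{j'\}}$, where $j'\ne j$ is a plain gate with form $\kappa$. So the latent variables other than any one background variable nearly determine $K$. By Lemma 8 and repeated use of Lemma 5, the registers alone nearly determine $K$.

Number the gates $1,\dots,J$, with the control gates first and each chain in its own order. Put

$$\mathcal D_j=\sigma(D_i,Y_i\text{ for }i\le j;\ U_i\text{ for }i>j).$$

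We show by induction that $\mathcal D_j$ nearly determines $K$. We have just proved this for $j=0$.

Let $X$ be the vector of latent variables other than $U_j$. The field $\sigma(\mathcal D_j,U_j)$ contains $\mathcal D_{j-1}$, and so nearly determines $K$. The field $\sigma(\mathcal D_j,X)$ does too, because some sink is a function of $X$ and $Y_j$. If $j$ is a value gate, any $T_B$ with $j\in B$ will do; one exists because plain gates of every form are available. If $j$ is a control gate, take $T_{\{j^*\}}$.

Every generator of $\mathcal D_j$ other than $Y_j$ is a function of $X$. Also $U_j$ is independent of $X$, and $Y_j=\varphi_j(D_j,U_j)$. Hence $U_j$ and $X$ are conditionally independent given $\mathcal D_j$, and Lemma 5 completes the step.

So the messages nearly determine $K$. But under $P^*$, $K$ is a fair sign independent of the messages. Convergence to $P^*$ therefore gives $\mathbb E\big|\mathbb E[K\mid\mathcal D_J]\big|\to0$. Since $|K|=1$, this is a contradiction. Q.E.D.

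### Refutable instances

**Lemma 10:** Suppose that the instance is refutable. For every $\nu\ge1$ and $\varepsilon>0$ there is a finite-valued model of $H$, in which each sink is a string of $\nu$ bits determined by its parents, such that:

(i) the messages are independent and uniform on their ranges;

(ii) the vector of sinks is independent of the vector of messages;

(iii) the law of the sinks is within $\varepsilon$ of the law in which they all equal one uniform string;

(iv) each value of a message has positive probability given any values of its parents.

**Proof.** We begin with $\nu=1$. Take $\Omega,\Pi,\chi$ from Lemma 2. Give each left and right chain the group $\Omega$, and put $\pi_s=\pi_{\bar s}=\Pi(s)$. Give each short chain the group $\mathbb Z/3$, and let $\pi_i$ be its generator $1$.

A *state* $\omega$ assigns to each chain an element of its group. Write $g_k,h_k$ for the left and right entries of copy $k$, and $n$ for the sum of all ten short entries. Let $a=(a_1,a_2)\in\{0,1\}^2$. For a label $c$, form $\omega c^a$ by multiplying, for each $i\in c$, the entry of its chain on the right by $\pi_i^{a_k}$, where $k$ is the copy containing $i$.

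Define a linear map $x^a_\omega$ on the symbols of copy $k$ by

$$x^a_\omega(f_v)=\zeta^{n+k}\chi\big(g_k\Pi(v)h_k^{-1}\big),\qquad x^a_\omega(y_v)=\zeta^{1+a_k}x^a_\omega(f_v).$$

We claim that

$$x^a_\omega(\lambda)=x^0_{\omega c^a}(\lambda)\quad\text{for every constraint }(\lambda,c).\tag{4}$$

For a constraint of copy $k$, only $a_k=1$ needs checking. Changing $a_k$ from $0$ to $1$ multiplies the values of $f_v$, $y_v$ and $f_v+y_v$ by $1$, $\zeta$ and $\zeta^2$ respectively. This verifies the constraints of type (i). The value of $E(p,q)$ is that of $f_p$ when $a_k=0$, and that of $f_q$ when $a_k=1$. So types (ii), (iii) and (iv) follow from

$$\Pi(sv)=\Pi(s)\Pi(v),\qquad (g\pi_s)(h\pi_s)^{-1}=gh^{-1},\qquad \Pi(\rho_i)=0.$$

Type (v) follows by linearity.

By Lemma 2, $x^a_\omega(\kappa)=\sum_k\zeta^{n+k+1+a_k}$. Flipping $a_k$ adds $\zeta^{n+k}$ to this, and at least one of $\zeta^{n+1},\zeta^{n+2}$ has trace $1$. Therefore

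$$\operatorname{Tr}x^a_\omega(\kappa)\text{ is a fair bit, for every fixed }\omega\text{, when }a\text{ is uniform.}\tag{5}$$

*The mechanisms.* Let $A$ be uniform on $\{0,1\}^2$. For a control gate $i$ of copy $k$, let $U_i,R_i$ be uniform on the group of its chain. Number the gates within that chain and write its group multiplicatively. Put

$$F_i=U_{i-1}\cdots U_1,\qquad\theta_i=F_i\pi_i^{A_k}F_i^{-1},\qquad D_i=\theta_iR_i,\qquad Y_i=U_iD_i .$$

The products $\cdots U_2U_1$ along the chains form a state $\omega$. A vertex reading $i$ in code can compute $Y_iR_i^{-1}=U_i\theta_i$. Substituting this for $U_i$ multiplies the chain product on the right by $\pi_i^{A_k}$. In this way a value gate $j$ computes $\omega c_j^A$.

An informed gate recovers $\omega$ and sets $\theta_j=\operatorname{Tr}x^A_\omega(\lambda_j)$. An uninformed gate obtains the same bit from (4). For a value gate let $U_j,R_j$ be fair bits, and put, modulo $2$,

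$$D_j=\theta_j+R_j,\qquad Y_j=U_j+D_j,\qquad T_B=\sum_{j\in B}(Y_j+R_j)+\sum_{j\notin B}U_j .$$

*Failures.* To obtain (iv), let each message independently *fail* with a small probability $\eta>0$. A failed message is replaced by a fresh uniform value.

For each control gate $i$ and value gate $j$ introduce an *alarm bit*. If $i\in c_j$, the bit is stored in $R_i$ and belongs to $D_i$. Otherwise it is stored in $U_i$ and belongs to $Y_i$. In either case $D_j$ can see it. Given the failures, the alarm bits belonging to failed messages are independent and fair, and the others are $0$. Each value gate adds all of its alarm bits to the $\theta_j$ it has computed.

This is still a model of $H$. Draw the alarm bits in each latent variable from their marginal law, and let each message draw its failure indicator conditionally on the bits that belong to it. The conditional probability of failure is always positive, which proves (iv).

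*The distribution.* Fix the set of failed messages. Let $\tilde\omega$ be the state formed from the elements $Y_iD_i^{-1}$ in place of the control registers. It is a function of the messages. For a value gate define

$$\delta_j=D_j+R_j+\operatorname{Tr}x^A_{\tilde\omega}(\lambda_j),\qquad\delta_j'=U_j+Y_j+D_j .$$

Since the forms in $B$ sum to $\kappa$,

$$T_B=\Big[\sum_j(Y_j+D_j)+\operatorname{Tr}x^A_{\tilde\omega}(\kappa)\Big]+\sum_{j\in B}\delta_j+\sum_{j\notin B}\delta_j',\tag{6}$$

where all the sums range over value gates.

Call a value gate $j$ *disturbed* if $D_i$ failed for some $i\in c_j$, or $Y_i$ failed for some control gate $i\notin c_j$. Suppose that $j$ is not disturbed. Every register it reads directly equals $Y_iD_i^{-1}$. For $i\in c_j$ it decodes $Y_iD_i^{-1}\theta_i$, and $\theta_i$ was computed from registers that $j$ reads directly. So it computes $\tilde\omega c_j^A$ correctly, and its alarm bits are zero. If instead $j$ is disturbed, its alarm bits add an independent fair bit to $\theta_j$.

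Given $A$, the control messages are independent and uniform, since each in turn either fails or is masked by a fresh pad or register. Now condition on $A$ and on all group-valued variables of the control gates. The quadruples $(D_j,Y_j,\delta_j,\delta_j')$ of the value gates are then independent, and each has independent entries:

- $D_j$ and $Y_j$ are fair;
- $\delta_j$ is fair if $j$ is disturbed or $D_j$ failed, and is $0$ otherwise;
- $\delta_j'$ is fair if $Y_j$ failed, and is $0$ otherwise.

Thus, for each set of failures, the messages are independent and uniform, and the secret, the messages and the vector $(\delta,\delta')$ are mutually independent. By (5), the bracket in (6) is fair given the messages. So the conditional law of the sinks given the messages depends only on the set of failures. That set is itself independent of the messages. This proves (i) and (ii). When nothing fails, all sinks equal the bracket, which proves (iii) for small $\eta$.

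For general $\nu$, run $\nu$ copies that share the set of failures and are otherwise independent. The same argument applies. Q.E.D.

The next lemma cancels the error in Lemma 10(iii). Write $\mathbf 1_\ell$ for the $\ell$th unit vector of $\mathbb R^N$.

**Lemma 11:** Let $\tau$ be a distribution on $\{1,\dots,N\}$ and let $\delta>0$. There is $\varepsilon>0$ with the following property. Let $(\ell_B)$ be random indices, one per sink, whose law is within $\varepsilon$ of that of $(\ell,\dots,\ell)$ with $\ell\sim\tau$. Then there are random vectors $\Delta_B$, with entries summing to $0$ and $\|\Delta_B\|_1\le\delta$, such that the vectors $Z_B=\mathbf 1_{\ell_B}+\Delta_B$ satisfy

$$\mathbb E\bigotimes_BZ_B=\sum_\ell\tau(\ell)\bigotimes_B\mathbf 1_\ell .\tag{7}$$

Each $\Delta_B$ is a function of finitely many fresh fair signs, each shared by $T_B$ and one other sink.

**Proof.** The entries of each $Z_B$ sum to $1$. So it suffices to match the moments $\mathbb E\prod_{B\in W}Z_B(i_B)$, for nonempty sets $W$ of sinks and indices $i_B<N$. Start with all $\Delta_B=0$, when each moment is wrong by at most $\varepsilon$. Correct the moments one at a time, in order of increasing $|W|$.

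Suppose that the moment $(W,i)$ must increase by a real number $c$. Arrange $W$ in a path and give each edge a fresh fair sign. Let $\sigma_B$ be the product of the signs at $B$. The product of all the $\sigma_B$ is $1$, and their product over any nonempty proper subset of $W$ has mean $0$.

Choose numbers $c_B$ of modulus $|c|^{1/|W|}$ with product $c$. For each $B\in W$, add $c_B\sigma_B(\mathbf 1_{i_B}-\mathbf 1_N)$ to $Z_B$.

A moment $(W',i')$ changes only if $W'\supseteq W$ and $i'$ extends $i$. In that case it increases by $c$ times the current moment on $W'\setminus W$, where the empty moment is $1$. So $(W,i)$ is corrected, and no earlier correction is undone.

The number of steps depends only on $N$ and the number of sinks. By induction every $c$ is $O(\varepsilon)$, with constants depending only on those two numbers. Hence $\|\Delta_B\|_1\le\delta$ for small $\varepsilon$. Q.E.D.

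The following is a form of Prouhet's theorem (see Wright 1959).

**Lemma 12:** For all positive integers $k,e$ and $q\ge2$, the interval $[0,1)$ can be divided into $q$ **classes**, each a finite union of intervals with rational endpoints, with the following property. Any function that is a polynomial of degree less than $e$ on each grid cell of side $1/k$ has the same integral over every class.

**Proof.** Let the class $\operatorname{cl}(x)$ be the sum, modulo $q$, of the first $e$ base-$q$ digits of the fractional part of $kx$. Let $z\ne1$ be a complex $q$th root of unity. For any $h$, the operator $f\mapsto\sum_{b=0}^{q-1}z^bf(\cdot+bh)$ kills constants and lowers degrees. Summing over the $e$ digits applies $e$ such operators, so $\int f(x)z^{\operatorname{cl}(x)}dx=0$ on each cell. Fourier inversion modulo $q$ gives the result. Q.E.D.

**Lemma 13:** If the instance is refutable, then $\mathcal R(G)=\mathcal R(H)$. This remains true if the same vertices and edges are added to both graphs, provided that the graphs stay acyclic, latent variables stay parentless, sinks stay childless, and $L$ gains no children.

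**Proof.** Clearly $\mathcal R(H)\subseteq\mathcal R(G)$. Take a regular model of $G$. Write $p_B(t\mid\cdot,L)$ for the conditional density of $T_B$, where the dot stands for its other parents.

The product of these densities and the density of $L$ is a piecewise polynomial in $L$, on a fixed grid and of bounded degree. Gaussian quadrature on each cell integrates all such functions exactly, with positive weights. So, without changing the marginal, we may replace $L$ by an index $\ell$ with some law $\tau$ on $\{1,\dots,N\}$.

The $p_B$ are bounded above and bounded away from zero. Choose $\delta$ so that

$$\sum_\ell Z(\ell)\,p_B(t\mid\cdot,\ell)\tag{8}$$

is bounded away from zero whenever $Z$ is within $\ell^1$ distance $\delta$ of one of the $\mathbf 1_\ell$.

Take an auxiliary model from Lemma 10. Let each sink compute an index $\ell_B$ by applying one common function to its auxiliary string. With long enough strings and a small enough error, the hypothesis of Lemma 11 can be met. Store each sign required by that lemma in a common latent parent of its two sinks. By Lemma 10(ii), the resulting vector $(Z_B)$ is independent of the auxiliary messages.

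We now define a model of $H$. Draw the latent variables as in the given model, independently of all auxiliary variables. The value drawn for $L$ is not used.

For each message vertex $V$, let $q$ be the size of its auxiliary range. By Lemma 12, divide $[0,1)$ into $q$ classes, each of probability exactly $1/q$ under every conditional density of $V$ in the given model. Draw $V$ from its given conditional density, conditioned on the class named by its auxiliary value. Its children can read that value from its class. Any added observed vertices keep their given densities. Finally, draw $T_B$ from the density (8) with $Z=Z_B$.

The auxiliary messages are independent and uniform, so conditioning on classes does not change the joint law of the given variables other than the sinks. These variables are functions of the auxiliary messages and fresh randomness. They are therefore jointly independent of $(Z_B)$. Given them, by (7), the sinks have density

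$$\mathbb E\prod_B\sum_\ell Z_B(\ell)\,p_B(t_B\mid\cdot,\ell)=\sum_\ell\tau(\ell)\prod_Bp_B(t_B\mid\cdot,\ell).$$

So the marginal over **O** is exactly the given one.

It remains to check regularity. A latent variable now consists of a value $u\in[0,1)$ and an independent auxiliary value $b\in\{0,\dots,q'-1\}$, where we retain only values of positive probability. Encode the pair as $(b+u)/q'$. The density of a message is its given density times a step function on a rational grid, which is positive by Lemma 10(iv). The density of a sink is (8), with coefficients that are step functions of its parents. All these densities are piecewise polynomial and bounded away from zero. Q.E.D.

### The main theorems

**Theorem 3:** The Reduction Algorithm produces graphs $H$ and $G$ that differ in one edge and have the same inducing path graph and the same d-separation relations over **O**. If the instance is refutable, then $\mathcal R(G)=\mathcal R(H)$ and $\mathcal C(G)=\mathcal C(H)$. If it is derivable, then the marginal of some faithful regular model of $G$ is at positive distance from $\mathcal M(H)$.

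**Proof.** The first claim is Lemma 4 with Theorem 2. The second is Lemma 13 with Lemma 1. For the third, $P^*$ is at positive distance from $\mathcal M(H)$ by Lemma 9. By Lemma 1 it is a limit of marginals of faithful regular models of $G$. Q.E.D.

**Theorem 4:** For observed variables with values in $[0,1)$, strong equivalence (of regular models) and equivalence in the limit (of unrestricted models) are both undecidable. So is every relation that is implied by the first and implies the second. This holds even for pairs of graphs that differ in one edge and have the same inducing path graph.

**Proof.** By Theorem 3, such a relation holds between $G$ and $H$ for every refutable instance, and fails for every derivable one. An algorithm for it would contradict Theorem 1. Q.E.D.

**Theorem 5:** Equivalence in the limit is undecidable for graphs in which every latent variable has no parents and exactly two children.

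**Proof.** For each latent variable $X$ of $H$, add an observed variable $N_X$ with an edge to each child of $X$ in $G$. Form $H_2$ from $H$ by deleting the old latent variables and adding, for each edge $X\to V$ of $H$ with $X$ latent, a new latent parent of $N_X$ and $V$. Form $G_2$ from $G$ in the same way. It is $H_2$ with one more latent variable.

Suppose that the instance is refutable. Let $H_1$ be the union of $H$ and $H_2$, and let $G_1$ be $H_1$ with $L\to T_{B_0}$ added. We show that

$$\mathcal C(G_2)\subseteq\mathcal C(G_1)=\mathcal C(H_1)\subseteq\mathcal C(H_2)\subseteq\mathcal C(G_2).$$

For the first inclusion, take a model of $G_2$. In $G_1$, draw $N_L$ from its marginal law and let $L$ be uniform. The sinks apply one common function to $(N_L,L)$ to sample the former latent parents of $N_L$ from their conditional law given $N_L$. This reproduces the marginal. The equality follows from Lemmas 13 and 1, and the last inclusion is immediate.

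For the remaining inclusion, by Lemma 1 it suffices to reproduce a finite-valued model of $H_1$ whose observed values are spread uniformly over cells. Let $X$ take values in $\mathbb Z/q$. Let $N_X$ draw $X$ privately. For each child $V$ of $X$ in $H$, it appends the digit $X+R$ to its own value, where $R$ is a fresh uniform pad stored in its common parent with $V$. Then $V$ can recover $X$. The appended digits are uniform, independent of each other, and independent of all the original variables. After spreading over the finer cells, the marginal is unchanged.

Suppose instead that the instance is derivable. Let $P^{**}$ be $P^*$ with the $N_X$ independent and uniform. The graph $G_2$ generates $P^{**}$, since $N_L$ can send a coin to all the sinks in the way just described.

Suppose that a model of $H_2$ has a marginal within $\varepsilon$ of $P^{**}$. Given all the $N_X$, the sets of latent parents of distinct $N_X$ are independent. So the conditional law of **O** belongs to $\mathcal M(H)$. Its expected distance from $P^*$ is at most $2\varepsilon$. By Lemma 9, $\varepsilon$ cannot be arbitrarily small. Hence $\mathcal C(G_2)\ne\mathcal C(H_2)$, and Theorem 1 applies as before. Q.E.D.
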